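# The Secrecy Value of a Correlated Source for Two-Way Wiretap Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Coding schemes for the two-way wiretap channel use a source of correlated randomness by distilling a secret key from it. We ask how much a source can contribute when it may be used in any way. For every memoryless source observed by the two users and the eavesdropper, we determine the largest increase in strong secrecy sum capacity that it can bring to an independent, memoryless, finite-alphabet two-way wiretap channel. The answer is the single-letter functional in the Gohari–Anantharam bound on the secret-key capacity, restricted to auxiliary receivers that make the users' observations conditionally independent. It is approached by channels whose own secrecy capacity is arbitrarily small, even with unlimited public discussion, and by using the source only as jamming noise. We evaluate it for nondegenerate Gaussian sources. For the scalar source induced by Gaussian cooperative jamming with a small power $\rho$, it is of order $\sqrt\rho$, whereas the secret-key capacity is of order $\rho$.

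## I. INTRODUCTION

Two users who share a bidirectional channel can protect their messages by interfering at the eavesdropper's receiver and by reacting to what they hear. The first effect is the basis of the cooperative jamming of Tekin and Yener [2]. The second underlies the key exchange schemes of He and Yener [3] and El Gamal *et al.* [4], which Chen and Hayashi have since analyzed under strong secrecy [5], [6].

Pierrot and Bloch [1] added a third mechanism. They observed that jamming noise leaves the three terminals with a correlated source, which they model as independent of all other observations [1, Sec. IV-C]. The users distill a key from this source and spend it in a one-time pad. The contribution of the source is then at most its secret-key capacity [7], [8].

We ask how much such a source can contribute if the users are not required to turn it into a key. Distillation discards whatever correlation the users cannot agree on, but jamming does not require agreement. The secret-key capacity may therefore understate what the source is worth.

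Sources placed next to a wiretap channel have been studied for one-way channels by Khisti *et al.* [9], Prabhakaran *et al.* [10], and Bassi *et al.* [11], who obtain achievable rates and, in special cases, capacities. Salimi and Skoglund [12] analyze a separation strategy for a multiple-access channel, and Li and Chen [13] study the benefit of randomness shared exactly by the transmitters. Without secrecy constraints, the advantage of preserving correlation at the inputs of a multiple-access channel goes back to Cover *et al.* [14]. To our knowledge, the largest secrecy gain that a given source can provide has not been determined.

We call this largest gain, taken over memoryless finite-alphabet channels independent of the source, the *secrecy value* of the source. The definition is modeled on the potential capacities of Winter and Yang [15]. Our results are as follows.

- *A formula.* If Alice, Bob, and Eve observe i.i.d. copies of $A$, $B$, and $E$, the secrecy value is
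$$\inf_{J:\;A\leftrightarrow J\leftrightarrow B}\ \ \sup_{LV\leftrightarrow AB\leftrightarrow JE}\ \mathbb I(V;J|L)-\mathbb I(V;E|L).$$
- *Extremal channels.* This value is approached by channels, depending on the source, that provide almost no secrecy by themselves, even with free public discussion.
- *Gaussian sources.* If the source is Gaussian and $(A,B)$ is nondegenerate given $E$, the formula reduces to a log-determinant program. We solve it for the scalar source used in [1, Sec. V].

The inner supremum was introduced by Gohari and Anantharam [16] to bound the secret-key capacity from above (see also [17], [18]), and our converse uses their telescoping argument. Our main contribution is the matching achievability result, which gives their functional an exact operational meaning. When Eve observes nothing, the formula becomes Wyner's common information [19]. That quantity and its relatives are known to measure the secret key needed to *create* a correlation [20], [21].

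Section II defines the model. Section III constructs the extremal channels. Section IV proves the converse and derives properties of the secrecy value. Section V treats Gaussian sources, and Section VI lists questions that remain open.

## II. PROBLEM STATEMENT

*Notation:* Entropy, differential entropy, and mutual information are denoted by $\mathbb H$, $\mathbb h$, and $\mathbb I$. Logarithms are in base two, and $\log^+x=\max(\log x,0)$. We write $X\leftrightarrow Y\leftrightarrow Z$ for a Markov chain and $\preceq$ for the positive semidefinite order. All alphabets are standard Borel spaces. We use the standard fact that mutual informations, and conditional entropies of finite variables, converge along refining finite quantizations that generate the $\sigma$-field.

*Definition 1:* A *channel* $W$ is a memoryless two-way wiretap channel $p_{Y_1Y_2Z|X_1X_2}$ with finite alphabets. Alice sends $X_1$ and receives $Y_1$, Bob sends $X_2$ and receives $Y_2$, and Eve receives $Z$.

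Codes are the fully adaptive codes of [1, Def. 3]. The messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$, and each user has independent local randomness. Each input is a function of the user's message, local randomness, and past observations.

*Definition 2:* The *secrecy sum capacity* $C(W)$ is the supremum of $R_1+R_2$ over sequences of codes whose error probability and leakage $\mathbb I(M_1M_2;Z^n)$ tend to zero. We write $C_{\rm pub}(W)$ when the users may also exchange any finite number of finite-valued messages before, between, and after the channel uses. These messages, denoted by $F$, are seen by Eve.

*Definition 3:* A *source* $Q$ is the law of a triple $(A,B,E)$, and we write $S=(A,B)$. In the system $W\otimes Q$, the $i$th use of $W$ also delivers $A_i$ to Alice, $B_i$ to Bob, and $E_i$ to Eve. These triples are i.i.d. and independent of the messages, the local randomness, and the channel noise. The *secrecy value* of $Q$ is
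$$\Gamma(Q)\triangleq\sup_W\ \big[C(W\otimes Q)-C(W)\big].$$

*Definition 4:* Let $J$ be generated from $S$ by a transition kernel, independently of $E$ given $S$. Set
$$D(J)\triangleq\sup\ \big[\mathbb H(V|LE)-\mathbb H(V|LJ)\big], \tag{1}$$
where the supremum is over finite-valued $(L,V)$ with $LV\leftrightarrow S\leftrightarrow JE$. We call $J$ a *separator* if $A\leftrightarrow J\leftrightarrow B$, and we define
$$\Delta(Q)\triangleq\inf_{\text{separators }J}D(J)\ \in[0,\infty]. \tag{2}$$

The difference in (1) equals $\mathbb I(V;J|L)-\mathbb I(V;E|L)$, so (2) is the formula of Section I. We will show that $\Gamma=\Delta$.

## III. SOURCE-DRIVEN COOPERATIVE JAMMING

### A. Jamming Channels

We build channels in which the users' jamming inputs affect Eve's observation and nothing else. Such a channel gives the users no new correlation apart from their common output, which lets us bound its capacity over all adaptive codes.

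*Definition 5:* A *jamming rule* $\Lambda$ for $Q$ consists of finite-valued measurable maps $a=\alpha(A)$ and $b=\beta(B)$, and a kernel $\Lambda(l,v|a,b)$ with finite outputs $(L,V)$. We attach two numbers to it:

- $u(\Lambda)$ is the value of $\mathbb H(V|LE)$ when the inputs are $\alpha(A)$ and $\beta(B)$;
- $w(\Lambda)$ is the maximum of $\mathbb H(V|L)$ over all *independent* random inputs $a$ and $b$.

Let $\Lambda$ be a jamming rule for the $k$-fold source $Q^{\otimes k}$. Embed the alphabet of $V$ in a prime field $\mathbb F_q$. The *jamming channel* $W_{\Lambda,k}$ has inputs $X_1=(K,a)$, with $K\in\mathbb F_q$, and $X_2=b$. Each use is *active* with probability $1/k$, independently of everything else. In an inactive use, all three outputs are a blank symbol. In an active use, the channel draws $(L,V)$ from $\Lambda(\cdot|a,b)$ and outputs
$$Y_1=Y_2=K,\qquad Z=(L,\,K+V). \tag{3}$$

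*Lemma 1:* (Jamming channel)
$$C_{\rm pub}(W_{\Lambda,k})\le \frac{w(\Lambda)}{k}\qquad\text{and}\qquad C(W_{\Lambda,k}\otimes Q)\ge \frac{u(\Lambda)}{k}.$$

*Proof:* See Appendix A. ∎

*Remark:* A small example already shows a gain over key generation. Take $k=1$, binary $a$ and $b$, constant $L$, and $V=a+b\in\mathbb F_3$. Then $w=3/2$, the sum capacity of the binary adder channel. Let $A$ and $B$ be uniform bits that differ with probability $p$, and let $E$ be constant. Jamming with $a=A$ and $b=B$ gives $u=H_{\rm b}(p)+1-p$, where $H_{\rm b}$ is the binary entropy. For $p=0.45$, the source adds more than $0.042$ bit to the capacity, although its secret-key capacity $1-H_{\rm b}(p)$ is below $0.008$ bit.

### B. Achievable Gain

*Proposition 1:* For every source $Q$, every $t<\Delta(Q)$, and every $\epsilon>0$, there is a finite-alphabet channel $W$ such that
$$C_{\rm pub}(W)\le\epsilon\qquad\text{and}\qquad C(W\otimes Q)\ge t.$$

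*Proof of Proposition 1:* We first find a rule for which the source outperforms all independent inputs by nearly $\Delta(Q)$. We then modify the rule so that independent inputs become almost useless.

*Choice of the rule:* In (2), the pair $(L,V)$ may depend on the separator. A channel, however, must be fixed before the users choose how to operate it. The next lemma exchanges the order of these two choices.

*Lemma 2:* (Duality) $\displaystyle\sup_\Lambda\,[u(\Lambda)-w(\Lambda)]=\Delta(Q)$, where $\Lambda$ ranges over the jamming rules for $Q$.

*Proof:* See Appendix B. ∎

*Removal of the baseline:* We apply the rule to a block of inputs and give Eve a hash of $V^k$ of rate slightly above $w(\Lambda)$.

*Lemma 3:* (Hashing) For every jamming rule $\Lambda$ for $Q$ and every $\delta>0$, there are jamming rules $\Lambda_k$ for $Q^{\otimes k}$ such that
$$u(\Lambda_k)\ge k\,[u(\Lambda)-w(\Lambda)-3\delta]-1\qquad\text{and}\qquad \lim_{k\to\infty}\frac{w(\Lambda_k)}{k}=0.$$

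*Proof:* See Appendix C. ∎

*Conclusion:* By Lemma 2, there are $\Lambda$ and $\delta>0$ with $u(\Lambda)-w(\Lambda)\ge t+4\delta$. For large $k$, Lemma 3 gives $u(\Lambda_k)\ge kt$ and $w(\Lambda_k)\le k\epsilon$. By Lemma 1, the channel $W=W_{\Lambda_k,k}$ has the required properties. ∎

*Remark:* The code for $W\otimes Q$ never reconciles $A$ with $B$. Each user passes its own samples through a fixed quantizer and sends the result as jamming noise.

## IV. CONVERSE AND CONSEQUENCES

### A. Removing the Source

Given a separator, the users can generate their samples locally. We show that revealing it to Eve in place of $E$ costs at most $D(J)$ bits of equivocation per sample.

*Proposition 2:* For every source $Q$ and every finite-alphabet channel $W$,
$$C(W\otimes Q)\le C(W)+\Delta(Q).$$
The same inequality holds with $C_{\rm pub}$ on both sides.

*Proof of Proposition 2:*

*A known achievable rate:* For any channel $W'$ and independent inputs,
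$$C(W')\ge s\triangleq\mathbb I(X_1;Y_2|X_2)+\mathbb I(X_2;Y_1|X_1)-\mathbb I(X_1X_2;Z). \tag{4}$$
To see this, let $b_1=\mathbb I(X_1;Y_2|X_2)-\mathbb I(X_1;Z)$ and define $b_2$ symmetrically. Independence gives $s\le b_1+b_2$, and we may assume $s>0$.

If $b_1,b_2>0$, then (4) follows from [1, Cor. 1], by which all pairs with $R_1\le b_1$, $R_2\le b_2$, and $R_1+R_2\le s$ belong to the strong secrecy capacity region. If instead $b_2\le0$, say, let Bob send i.i.d. symbols. Alice then faces an ordinary wiretap channel with outputs $(X_2,Y_2)$ and $Z$, whose strong secrecy capacity is at least $b_1\ge s$ [22], [23].

*Change of eavesdropper:* Fix a separator $J$ with $D(J)<\infty$, and a sequence of codes achieving $(R_1,R_2)$ over $W\otimes Q$. Write $M=(M_1,M_2)$. Adjoin $J^n$ by applying the kernel of $J$ to each $S_i$, and set $L_i=(Z^n,J^{i-1},E_{i+1}^n)$. As in [16], the following sum telescopes:
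$$\mathbb H(M|Z^nE^n)-\mathbb H(M|Z^nJ^n)=\sum_{i=1}^n\big[\mathbb H(M|L_iE_i)-\mathbb H(M|L_iJ_i)\big].$$

The code depends on the source only through $S^n$, and the source is memoryless. Hence $ML_i\leftrightarrow S_i\leftrightarrow J_iE_i$. Applying (1) with $V=M$ and finer and finer quantizations of $L_i$ shows that each term is at most $D(J)$. Secrecy and Fano's inequality then give
$$\mathbb H(M|Z^nJ^n)-\mathbb H(M_1|\hat M_1J^n)-\mathbb H(M_2|\hat M_2J^n)\ge n[R_1+R_2-D(J)]-o(n), \tag{5}$$
where $\hat M_1$ and $\hat M_2$ are the decoded messages.

*Local simulation:* Choose $j^n$ such that (5) holds conditionally on $J^n=j^n$ and the conditional law of $(A^n,B^n)$ is a product. Under this conditioning, $A^n$ and $B^n$ are independent of each other, of the messages, and of the local randomness. They can therefore be absorbed into the local randomness, which yields a code for $W$ alone.

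Regard one run of this code, with fresh local randomness, as one use of a channel $W'$. Its inputs are $M_1$ and $M_2$, and its outputs are $\hat M_2$, $\hat M_1$, and $Z^n$. It has finite alphabets, and $C(W')\le nC(W)$. With uniform inputs, the rate in (4) is at least the left side of (5) conditioned on $j^n$. Thus
$$nC(W)\ge n[R_1+R_2-D(J)]-o(n).$$
Divide by $n$, let $n\to\infty$, and take the infimum over $J$. For $C_{\rm pub}$, replace $Z^n$ by $(Z^n,F)$ throughout. ∎

Propositions 1 and 2 together give our main result.

*Corollary 1 (Secrecy value):* For every source $Q$, with the suprema taken over finite-alphabet channels,
$$\Gamma(Q)=\sup_W\,[C_{\rm pub}(W\otimes Q)-C_{\rm pub}(W)]=\Delta(Q).$$

*Remark:* A perfect secret key of rate $r$ adds at most $r$ to either capacity. Indeed, revealing the key costs at most $nr$ bits of equivocation, and the local simulation step applies with the key in place of $J^n$. On the channel of Proposition 1, replacing the source by such a key therefore leaves a sum rate of at most $r+\epsilon$, whereas the source itself provides nearly $\Delta(Q)$.

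### B. Properties of the Secrecy Value

For a finite source, Gohari and Anantharam [16] bound the secret-key capacity by
$$\Psi(Q)\triangleq\inf_{J\text{ finite}}\ \big[\mathbb I(A;B|J)+D(J)\big].$$

*Corollary 2:*

1) For independent sources, $\Gamma(Q_1\otimes Q_2)=\Gamma(Q_1)+\Gamma(Q_2)$.
2) If $Q$ is finite and $E$ is a function of $S$, then $\Gamma(Q)=\inf\mathbb I(AB;J|E)$ over separators $J$. For constant $E$, this is Wyner's common information.
3) If $Q$ is finite, then $\Psi(Q)\le\Gamma(Q)$. Moreover, $\Psi(Q)=0$ if and only if $Q$ increases the secrecy sum capacity of no finite-alphabet channel.

*Proof of Corollary 2:*

1) Separators $J_1$ and $J_2$ of the two sources form a separator of the product. The telescoping argument above, with two terms, gives $D(J_1J_2)\le D(J_1)+D(J_2)$. In the other direction, $u$ is additive and $w$ is subadditive when two jamming rules are run in parallel, so Lemma 2 applies.

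2) We have $\mathbb I(V;J|L)-\mathbb I(V;E|L)\le\mathbb I(V;J|LE)\le\mathbb I(S;J|E)$. As noted in [18], the choice $V=S$, $L=E$ attains this bound.

3) Let $J_m$ be refining finite quantizations of a separator $J$. Then $D(J_m)\le D(J)$ and $\mathbb I(A;B|J_m)\to0$, so $\Psi\le\Delta$.

Now suppose $\Psi=0$. Since $D\ge0$, there are variables $J_m$ with $\mathbb I(A;B|J_m)\to0$ and $D(J_m)\to0$. The posteriors $p_{S|J_m}$ are random points of a compact simplex. Along a subsequence, their laws converge weakly to a law $\mu$ with mean $p_S$. By continuity of mutual information, $\mu$ is supported on product distributions. Drawing $J$ from $\mu$, and then $S$ from the distribution $J$, defines a separator. For each fixed kernel from $S$ to $(L,V)$, continuity gives $\mathbb H(V|LJ_m)\to\mathbb H(V|LJ)$. Hence $D(J)=0$. ∎

## V. GAUSSIAN SOURCES

### A. Evaluation of the Secrecy Value

Let $A$, $B$, and $E$ be centered, jointly Gaussian vectors, and assume that $\operatorname{Cov}(S|E)$ is nonsingular. Define
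$$P=\operatorname{Cov}(S)^{-1},\qquad P'=\operatorname{Cov}(S|E)^{-1},\qquad f(T)=\frac12\sum_i\log^+\lambda_i\big(P'^{-1}T\big),$$
where $T$ is positive definite and the $\lambda_i$ are eigenvalues. Note that $P\preceq P'$. Block structure refers to the splitting $S=(A,B)$.

*Proposition 3:* For such a source,
$$\Gamma(Q)=\min\{f(T):\ T\succeq P,\ T\text{ block diagonal}\}.$$

*Proof:* The minimum exists because $f$ is continuous and coercive on the closed feasible set. By Corollary 1, it suffices to evaluate $\Delta(Q)$. Below, $N$, $N'$, and $N''$ are independent standard Gaussian vectors.

*Upper bound:* For a feasible $T$, let $J=(T-P)^{1/2}S+N$. Given $J$, the vector $S$ is Gaussian with block diagonal covariance $T^{-1}$, so $J$ is a separator.

Choose coordinates in which $P'$ is the identity and $T=\operatorname{diag}(\lambda_i)$. Set $T^*=\operatorname{diag}(\max(1,\lambda_i))$ and
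$$J^*=\big(J,\ (T^*-T)^{1/2}S+N'\big),\qquad E^*=\big(E,\ (T^*-P')^{1/2}S+N''\big).$$
Both observations leave $S$ with conditional covariance $(T^*)^{-1}$. The conditional means of $S$ given $J^*$ and given $E^*$ are sufficient statistics, and they have the same joint law with $S$. For $(L,V)$ generated from $S$, it follows that $\mathbb H(V|LE^*)=\mathbb H(V|LJ^*)\le\mathbb H(V|LJ)$. Therefore
$$\mathbb H(V|LE)-\mathbb H(V|LJ)\le\mathbb I(V;E^*|LE)\le\mathbb I(S;E^*|E)=\tfrac12\log\det T^*=f(T).$$

*Lower bound:* Let $J$ be any separator, Gaussian or not, with $D(J)<\infty$. The matrix $\Sigma=\mathbb E[\operatorname{Cov}(S|J)]$ is block diagonal and satisfies $\Sigma\preceq P^{-1}$.

Choose coordinates in which $\operatorname{Cov}(S|E)$ is the identity and $\Sigma=\operatorname{diag}(\sigma_i)$. Let $V$ consist of the coordinates of $S$ with $\sigma_i<1$, each plus independent Gaussian noise of variance $\eta>0$. Since Gaussian laws maximize entropy,
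$$\mathbb I(V;J)-\mathbb I(V;E)=\mathbb h(V|E)-\mathbb h(V|J)\ge\frac12\sum_{\sigma_i<1}\log\frac{1+\eta}{\sigma_i+\eta}.$$
Both mutual informations are finite, so quantizing $V$ shows that the left side is at most $D(J)$. Letting $\eta\to0$, we find that $\Sigma$ is nonsingular and that $D(J)\ge f(\Sigma^{-1})$. The matrix $\Sigma^{-1}$ is feasible. ∎

*Remark:* By Hadamard's inequality in the last coordinate system, $f(\Sigma^{-1})$ is the minimum of $-\frac12\log\det(P'\Sigma^*)$ over positive definite $\Sigma^*$ with $\Sigma^*\preceq\Sigma$ and $\Sigma^*\preceq P'^{-1}$. Proposition 3 is thus a convex program in $(\Sigma,\Sigma^*)$.

*Corollary 3:* If in addition $A$ and $B$ are scalar, then $\Gamma(Q)=\frac12\log\lambda^*$, where $\lambda^*$ is the least $\lambda\ge1$ such that
$$\sqrt{(\lambda P'_{11}-P_{11})(\lambda P'_{22}-P_{22})}\ \ge\ |P_{12}|+\lambda|P'_{12}|. \tag{6}$$

*Proof:* The eigenvalues of $P'^{-1}T$ are nondecreasing in $T$. By lowering a diagonal entry, we may therefore restrict attention to feasible $T$ for which $T-P$ has rank at most one. Then $T-P'$ has at most one positive eigenvalue, so $f(T)=\frac12\log^+\lambda_{\max}(P'^{-1}T)$. It remains to find the least $\lambda\ge1$ for which some diagonal $T$ satisfies $P\preceq T\preceq\lambda P'$.

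Put $x_i=T_{ii}-P_{ii}$ and $y_i=\lambda P'_{ii}-T_{ii}$. The conditions are
$$x_i,y_i\ge0,\qquad \sqrt{x_1x_2}\ge|P_{12}|,\qquad \sqrt{y_1y_2}\ge\lambda|P'_{12}|.$$
They imply (6) by the Cauchy–Schwarz inequality. Conversely, under (6) they are met by $x_i=\theta(\lambda P'_{ii}-P_{ii})$ with $\theta=|P_{12}|/(|P_{12}|+\lambda|P'_{12}|)$, or with $\theta=0$ if the denominator vanishes. ∎

### B. The Source Induced by Cooperative Jamming

In [1, Sec. V-A], Alice and Bob jam with Gaussian noises $\tilde X_1$ and $\tilde X_2$. Let their powers be $\rho>0$ and $\rho'\ge0$. In the scalar source from which a key is distilled there, $A=\tilde X_1$, $B$ is $\tilde X_1$ plus unit noise, and $E$ is $\sqrt{h_1}\tilde X_1+\sqrt{h_2}\tilde X_2$ plus unit noise. With $h=h_1/(1+h_2\rho')$,
$$P=\begin{pmatrix}1+1/\rho&-1\\-1&1\end{pmatrix},\qquad P'=P+\begin{pmatrix}h&0\\0&0\end{pmatrix}.$$
Condition (6) becomes $(1+h\rho)\lambda^2-(2+h\rho+4\rho)\lambda+1\ge0$, which fails at $\lambda=1$. Hence
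$$\Gamma(Q)=\frac12\log\frac{2+(h+4)\rho+\sqrt{16\rho+(h+4)^2\rho^2}}{2(1+h\rho)}. \tag{7}$$
Since $B\leftrightarrow A\leftrightarrow E$, the secret-key capacity with unlimited public discussion is [7], [8]
$$C_{\rm key}=\mathbb I(A;B|E)=\frac12\log\Big(1+\frac{\rho}{1+h\rho}\Big). \tag{8}$$

For fixed $h$ and $\rho\to0$, we have $\Gamma(Q)\sim\sqrt\rho\,\log e$ and $C_{\rm key}\sim\frac\rho2\log e$. For $h>0$ and $\rho\to\infty$, the two quantities tend to $\frac12\log(1+4/h)$ and $\frac12\log(1+1/h)$. In this limit, the secrecy value equals the key capacity against an eavesdropper who is 6 dB weaker.

Table I compares (7) and (8) for the gains of [1, Figs. 5 and 6], with $\rho'=0$.

| $h$ | $\rho$ | $C_{\rm key}$ | $\Gamma(Q)$ |
|---|---|---|---|
| 1.5 | 1 | 0.243 | 0.758 |
| 1.5 | 0.1 | 0.060 | 0.386 |
| 1.5 | 0.01 | 0.0071 | 0.138 |
| 10 | 0.9 | 0.062 | 0.236 |
| 10 | 0.1 | 0.035 | 0.201 |
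| 10 | 0.01 | 0.0065 | 0.110 |

TABLE I: KEY CAPACITY AND SECRECY VALUE, IN BITS PER SAMPLE

*Remark:* Once Eve has an observation, common information no longer gives the answer. Setting $h=0$ in (7) yields Wyner's common information $\log(\sqrt\rho+\sqrt{1+\rho})$. Its conditional version given $E$ is obtained by replacing $\rho$ with $\rho/(1+h\rho)$. For the first row of Table I, these equal $1.27$ and $0.86$ bits, and both exceed $\Gamma(Q)$.

## VI. CONCLUSION AND PERSPECTIVES

We have determined the largest amount of secrecy that a memoryless source can add to an independent finite-alphabet two-way wiretap channel. This amount is additive over independent sources, and it is approached by using the source as jamming noise. For the Gaussian source of [1], it can exceed the secret-key capacity by an arbitrarily large factor.

Several questions remain. First, our extremal channels are built for the source. Formula (7) does not say how much of the value can be realized on the Gaussian channel that induced the source, and it is not an achievable rate for that channel. Second, we have no cardinality bound on the separator in (2). Finally, one can ask for the secrecy value of a whole two-way wiretap channel placed next to another. Our proofs do not cover this case, since each channel may then supply correlated inputs to the other.

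## APPENDIX A
## PROOF OF LEMMA 1

*Upper bound:* Consider a sequence of codes achieving $(R_1,R_2)$ with public discussion. Let $\omega_1$ and $\omega_2$ collect each user's message and local randomness, and write $Y_i$ for the common output at time $i$. Let $\Theta_i$ be the transcript of public messages and outputs before use $i$, and let $\Theta=(F,Y^n)$.

Each entry of the transcript is a function of the earlier entries, of only one of $\omega_1$ and $\omega_2$, and possibly of a fresh activity indicator. By induction, $\omega_1$ and $\omega_2$ are independent given $\Theta_i$, and also given $\Theta$. Fano's inequality yields $\mathbb H(M_1|\Theta)=\mathbb H(M_1|\Theta\,\omega_2)=o(n)$, and likewise for $M_2$. By secrecy,
$$\begin{aligned}n(R_1+R_2)&\le\mathbb H(M_1M_2|Z^nF)+o(1)\\&\le\mathbb H(Y^n|Z^nF)+o(n)\le\sum_{i=1}^n\mathbb H(Y_i|Z_i\Theta_i)+o(n).\end{aligned}$$

The output $Z_i$ reveals whether use $i$ is active. If it is, $Y_i$ is a function of $(Z_i,V_i)$. Hence
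$$\mathbb H(Y_i|Z_i\Theta_i)\le\frac1k\,\mathbb H(V_i|L_i\Theta_i)\le\frac{w(\Lambda)}{k},$$
because $a_i$ and $b_i$ are independent given $\Theta_i$.

*A code for $N$ active uses:* Assume $u(\Lambda)>0$. Fix $0<R<u(\Lambda)$ and let $r=\lfloor NR/\log q\rfloor$. Suppose that the $j$th active use is jammed with $\alpha$ and $\beta$ applied to the $j$th block of $k$ source samples. Write $O=(L^N,E^{kN})$.

We use the standard privacy amplification estimate [24], [25]. Let $G$ be uniform among the $r\times N$ matrices of rank $r$ over $\mathbb F_q$. Then $\mathbb P(Gx=0)\le q^{-r}$ for $x\ne0$, and Jensen's inequality gives
$$\mathbb H(GV^N|O\,G)=-\mathbb E\log\sum_{v^N}p(v^N|O)\mathbf 1\{Gv^N=GV^N\}\ge-\mathbb E\log\big(p(V^N|O)+q^{-r}\big).$$
Since $\ln(1+x)\le x^s/s$ for $0<s\le1$,
$$r\log q-\mathbb H(GV^N|O\,G)\le\frac{1}{s\ln2}\Big(2^{sR}\,\mathbb E\big[p(V|LE^k)^s\big]\Big)^N. \tag{9}$$
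The term in parentheses equals $1$ at $s=0$, where its right derivative is $(R-u(\Lambda))\ln2<0$. The right side of (9) therefore tends to zero for a small fixed $s$. Fix a matrix $G$ that performs at least as well as the average.

Alice sends $M_1\in\mathbb F_q^r$ by choosing $K^N$ uniformly subject to $GK^N=M_1$. Bob receives $K^N$ and decodes without error. The vector $K^N+V^N$ is independent of $(V^N,O)$, and $M_1=G(K^N+V^N)-GV^N$. The leakage is thus $r\log q-\mathbb H(GV^N|O)$, which tends to zero.

*Scheduling:* Fix $\eta>0$ and take $n=\lceil(1+2\eta)kN\rceil$. The users idle, by sending fixed inputs, during the first $\lceil\eta kN\rceil$ uses. Then, for $j=1,\dots,N$, they repeat their $j$th inputs until an active use occurs. Both see which uses are active. If a block of samples is needed before it has been observed, or once all symbols have been sent, they idle until time $n$.

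The waiting times are i.i.d. geometric variables with mean $k$. By Kolmogorov's inequality, with probability tending to one, their first $N$ partial sums all lie within $\eta kN/2$ of their means. On this event and for large $N$, every block is available when needed, and Bob receives $K^N$ by time $n$.

The activity pattern is independent of everything else. Eve's observation is therefore a randomized function of $(K^N+V^N,O)$, and the leakage does not increase. Letting $\eta\to0$ and $R\to u(\Lambda)$ gives the rate $u(\Lambda)/k$. **QED**

## APPENDIX B
## PROOF OF LEMMA 2

Let $\gamma=\sup_\Lambda[u(\Lambda)-w(\Lambda)]$. Given a separator $J$, the inputs of any rule are independent, so $\mathbb H(V|LJ)\le w(\Lambda)$. Hence $\gamma\le\Delta(Q)$. For the reverse inequality, we may assume $\gamma<\infty$.

*A minimax identity:* Embed the alphabets of $A$ and $B$ as Borel subsets of the compact space $\Omega=\{0,1\}^{\mathbb N}$. Let $\mathcal T$ be the set of rules in which $\alpha$ and $\beta$ read the first $m$ bits, for some $m$. Let $\Pi$ be the set of product probability measures on $\Omega\times\Omega$, and let $\mathcal P$ be the set of probability measures on $\Pi$. Both $\Pi$ and $\mathcal P$ are compact and metrizable in the weak topology.

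For $\Lambda\in\mathcal T$, let $g_\Lambda(\pi)$ be the value of $\mathbb H(V|L)$ when $S$ has law $\pi$. This function is continuous on $\Pi$, with maximum $w(\Lambda)$. For $\mu\in\mathcal P$, set
$$\Phi(\mu,\Lambda)=u(\Lambda)-\int g_\Lambda\,d\mu .$$

The function $\Phi$ is continuous and affine in $\mu$. The family $\{\Phi(\cdot,\Lambda)\}_{\Lambda\in\mathcal T}$ is closed under convex combinations, since a rule may toss a coin to choose between two rules and append the outcome to $L$. For a convex family of continuous affine functions on a compact convex set, Fan's minimax theorem [26] allows the minimum and the supremum to be exchanged. Hence there is a $\mu\in\mathcal P$ with
$$\sup_{\Lambda\in\mathcal T}\Phi(\mu,\Lambda)=\sup_{\Lambda\in\mathcal T}\min_{\nu\in\mathcal P}\Phi(\nu,\Lambda)\le\gamma. \tag{10}$$

*The measure $\mu$ defines a separator:* We claim that $\bar\mu=\int\pi\,d\mu(\pi)$ is the law of $S$. Otherwise, some cylinder set $\mathcal C$ satisfies $\mathbb P(S\in\mathcal C)>\bar\mu(\mathcal C)$. Take $L$ constant. Let $V$ be uniform on $\{1,\dots,N\}$ when $S\in\mathcal C$, and zero otherwise. Then
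$$u(\Lambda)\ge\mathbb H(V|S)=\mathbb P(S\in\mathcal C)\log N,\qquad g_\Lambda(\pi)\le1+\pi(\mathcal C)\log N.$$
Letting $N\to\infty$ contradicts (10), which proves the claim.

We can therefore draw $J$ from $\mu$ and then $S$ from the product measure $J$. This $J$ is a separator, and $\int g_\Lambda\,d\mu=\mathbb H(V|LJ)$. By (10),
$$\mathbb H(V|LE)-\mathbb H(V|LJ)\le\gamma\qquad\text{for all }\Lambda\in\mathcal T. \tag{11}$$

*Arbitrary kernels:* Let $\kappa(l,v|s)$ be any kernel with finite outputs. Let $\kappa_m$ be the conditional expectation of $\kappa(\cdot|S)$ given the first $m$ bits of $A$ and of $B$, defined arbitrarily on cylinders of probability zero. Then $\kappa_m\in\mathcal T$, and $\kappa_m\to\kappa$ in $L^1$ by martingale convergence.

The conditional laws of $(L,V)$ given $E$, and given $J$, also converge in $L^1$. Conditional entropy is bounded and continuous on the simplex of laws of $(L,V)$, so (11) extends to $\kappa$. Thus $\Delta(Q)\le D(J)\le\gamma$. **QED**

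## APPENDIX C
## PROOF OF LEMMA 3

Write $u=u(\Lambda)$ and $w=w(\Lambda)$. Let $q$ be the size of the alphabet of $V$, and let $d$ be the number of input pairs $(a,b)$.

*The rule:* The rule $\Lambda_k$ applies $\Lambda$ independently to $k$ input pairs. It also draws a uniformly random function $\phi$ from the alphabet of $V^k$ to $\{0,1\}^\ell$, where $\ell=\lceil k(w+3\delta)\rceil$. Its outputs are
$$V'=V^k,\qquad L'=\big(L^k,\phi,\phi(V^k)\big).$$
The hash reveals at most $\ell$ bits, so $u(\Lambda_k)\ge ku-\ell$. This is the first claim.

For the second, let $a^k$ and $b^k$ be independent of each other, with arbitrary dependence across coordinates. Set $I_i=(a_i,b_i)$.

*Weakening the dependence across coordinates:* We use the conditioning argument known as wringing [27], in the form of [28]. Let $\tau=\lceil\sqrt k\rceil$, and let $i,i_1,\dots,i_\tau$ be independent uniform indices. For each realization of the indices, the chain rule gives
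$$\sum_{m=1}^\tau\mathbb I(I_i;I_{i_m}|I_{i_1}\cdots I_{i_{m-1}})\le\log d.$$
After averaging over the indices, we can fix $m$ and $i_1,\dots,i_{m-1}$ so that $U=(I_{i_1},\dots,I_{i_{m-1}})$ satisfies
$$\frac1{k^2}\sum_{i,j}\mathbb I(I_i;I_j|U)\le\frac{\log d}{\tau},\qquad\mathbb H(U)\le\tau\log d. \tag{12}$$
The variable $U$ consists of a function of $a^k$ and a function of $b^k$. Hence $a^k$ and $b^k$ remain independent given $U$, and the conditional entropy of $V_i$ given $L_i$ is at most $w$ for every value of $U$.

*Concentration:* Let $p_i(v|l,U)$ be the conditional law of $V_i$ given $L_i=l$ and $U$. Define
$$\tilde p_i=2^{-\delta}p_i+\frac{1-2^{-\delta}}{q},\qquad\xi_i=-\log\tilde p_i(V_i|L_i,U).$$
Then $0\le\xi_i\le c\triangleq\log\frac{q}{1-2^{-\delta}}$ and $\mathbb E[\xi_i|U]\le w+\delta$.

For $i\ne j$, data processing gives $\mathbb I(L_iV_i;L_jV_j|U)\le\mathbb I(I_i;I_j|U)$. By the inequalities of Pinsker and Jensen,
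$$\mathbb E[\operatorname{Cov}(\xi_i,\xi_j|U)]\le c^2\sqrt{\mathbb I(I_i;I_j|U)}.$$
Chebyshev's inequality, applied conditionally on $U$, and (12) now give
$$\mathbb P\Big(\sum_i\xi_i>k(w+2\delta)\Big)\le\eta_k\triangleq\frac{c^2}{\delta^2}\Big(\frac1k+\sqrt{\frac{\log d}{\tau}}\Big).$$

*Decoding from the hash:* Given $(L^k,U)$, list the sequences $v^k$ with $\prod_i\tilde p_i(v_i|L_i,U)\ge2^{-k(w+2\delta)}$. The list has at most $2^{k(w+2\delta)}$ elements, and it contains $V^k$ with probability at least $1-\eta_k$. The probability that another element has the same hash as $V^k$ is at most $2^{-k\delta}$. By Fano's inequality,
$$\mathbb H(V'|L')\le\mathbb H(U)+\mathbb H(V'|L'U)\le\tau\log d+1+(\eta_k+2^{-k\delta})\,k\log q.$$
The right side is $o(k)$ and does not depend on the laws of $a^k$ and $b^k$. **QED**
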